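# STATE CONSTRAINTS OF FRACTIONAL ORDER FOR DISTRIBUTED PARAMETER SYSTEMS WITH MIXED CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine when the multipliers of state constraints in a parabolic control problem are functions rather than measures. The semigroup is analytic, the data are smooth, and there are finitely many scalar controls and constraints. The state constraints have a common real order $\alpha\ge1$, read off from the impulse response. Along an extremal with continuous control, under a Legendre condition and an independence condition, the multipliers have no Cantor part in the open time interval. They are absolutely continuous there if $\alpha\le 3/2$. For $\alpha<2-2\theta$, where $\theta$ measures the loss of regularity in the nonlinearity, the system may be semilinear and the mixed constraints may switch arbitrarily. For larger $\alpha$ we assume linear dynamics and a constant set of active mixed constraints. The threshold is sharp: every system of order $\alpha>3/2$ has a linear-quadratic problem whose multiplier is a Dirac mass.

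## 1. Introduction

Let $A$ generate an analytic semigroup on a Banach space $X$, and let the system

$$\dot x(t)=Ax(t)+f(t,x(t))+Bu(t),\qquad x(0)=x_0,\tag{1.1}$$

be driven by finitely many scalar controls. We study the following problem.

**PROBLEM SMC.** Minimize

$$J(u(\cdot))=\int_0^T f^0(t,x(t),u(t))\,dt\tag{1.2}$$

subject to (1.1), the end point constraint

$$h(x(T))=0,\tag{1.3}$$

finitely many mixed constraints

$$g_j(t,x(t),u(t))=0\ \ (j\in E),\qquad g_j(t,x(t),u(t))\le0\ \ (j\notin E),\tag{1.4}$$

and finitely many state constraints on an output $Cx$,

$$c_i(t,Cx(t))\le0,\qquad t\in[0,T].\tag{1.5}$$

Yong [19] sought a maximum principle for such problems that involves no measures. He wrote the pointwise constraints as one equation $g=0$, with $g\ge0$ Lipschitz, and gave it a constant multiplier $\varphi^0$. However, $g$ attains its minimum along every admissible pair. Hence $(\psi,\psi^0,\varphi^0)=(0,0,-1)$ always satisfies the conclusions of [19, Theorem 2.4], and that theorem does not decide when measures can be avoided.

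We answer this question for smooth data in terms of the impulse response $k(t)=Ce^{At}B$. If $k(t)$ behaves like $t^{\alpha-1}$ as $t\downarrow0$, we say that the state constraints have *order* $\alpha$. In finite dimensions this is the usual integer order. For the heat equation every real $\alpha\ge1$ occurs. Under the hypotheses of Section 2, the multipliers of (1.5) behave as follows inside $(0,T)$.

| Order | Multipliers |
|---|---|
| $1\le\alpha\le3/2$ | integrable functions |
| $3/2<\alpha<\infty$ | integrable functions plus atoms, and atoms do occur |
| infinite ($k$ flat at $0$) | every compactly supported positive measure occurs |

The first two rows assume a continuous control, a Legendre condition and an independence condition. Nonlinear dynamics and switching of the mixed constraints are allowed for $\alpha<2-2\theta$, with $\theta$ as in (H1) below. This range contains the first row when $\theta<1/4$. Nothing is assumed about the structure of the contact sets.

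For example, heat one rectangular box in a body and bound the mean temperature of another. If the boxes overlap or share a wall, the multiplier is a function. If they meet only in codimension two or more, it can have atoms. If they are apart, it can be a Cantor measure.

The classical argument differentiates a constraint until the control appears, which is impossible when $\alpha$ is not an integer. We show instead that the derivative of order $2\alpha$ of each constraint function is a measure. We then prove two results on such nonlocal derivatives on a zero set. Proposition 3.1 handles the state constraints, and Proposition 3.2 handles the switching of the mixed constraints. Both apply to arbitrary signed measures, which is what nonlinear problems with several constraints require.

For integer orders in finite dimensions, see [4, 12, 13, 14, 16]. Integer orders for integral equations are treated in [5], and a maximum principle with measures for singular Volterra kernels in [17]. For partial differential equations, function multipliers are known for mixed constraints [18], and improved regularity for pointwise state constraints is proved in [9, 10].

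The closest work on the real-variable side concerns obstacle problems and interaction energies. Regularity of solutions for $(-\Delta)^\alpha$, $1<\alpha<2$, is proved in [11]. The dimension bound of [3] excludes atoms for the energies corresponding to $\alpha<3/2$. Carrillo and Shu [8] exclude fractal minimizers for certain power laws on the line. Our use of the sign of the fourth derivative of the kernel follows [8]. Splitting a function along the components of its nonzero set follows [7], and Lemma 4.1 is a form of Bony's paralinearization [6].

We do not treat nonsmooth data, constraints that are pointwise in space, unbounded $B$ or $C$, or simultaneously active state constraints of different orders.

## 2. Assumptions and the main results

Let $X,Y,Z$ be real Banach spaces with $Z$ continuously embedded in $X$. Let $U$ be a finite-dimensional Euclidean space, $B\in\mathcal L(U,X)$ and $C\in\mathcal L(X,Y)$. Controls belong to $L^\infty(0,T;U)$, and states are mild solutions in $C([0,T];Z)$.

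A smooth operator-valued function $K$ on $(0,\infty)$ is a *kernel of class* $s>0$ if $|K^{(j)}(t)|=O(t^{s-1-j})$ as $t\downarrow0$ for all $j\ge0$. It is *flat* if it is of every class. Kernels are extended by zero to $t\le0$.

**(H1)** $A$ generates an analytic $C_0$-semigroup on $X$. For some $\theta\in[0,1/2)$ we have $|e^{At}|_{\mathcal L(X,Z)}=O(t^{-\theta})$ as $t\downarrow0$. Also, $e^{A\cdot}x_0\in C([0,T];Z)$.

**(H2)** The map $f:[0,T]\times Z\to X$, the real functions $f^0,g_j$ on $[0,T]\times Z\times U$, and the real functions $c_i$ on $[0,T]\times Y$ are $C^\infty$. The map $h:X\to\mathbb R^l$ is $C^1$.

**(H3)** There are $\alpha\ge1$ and $0\ne D\in\mathcal L(U,Y)$ such that

$$k(t)=Ce^{At}B=\frac{t^{\alpha-1}}{\Gamma(\alpha)}D+k_1(t),\tag{2.1}$$

where $k_1$ is a kernel of some class greater than $\alpha$.

By analyticity, $e^{At}$ is of class $1$ in $\mathcal L(X)$ and of class $1-\theta$ in $\mathcal L(X,Z)$. One may take $Z=X$ and $\theta=0$. The space $Z$ serves to admit superposition operators.

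Introduce the Hamiltonian

$$H=\langle\psi,f(t,x)+Bu\rangle+\psi^0f^0(t,x,u)+\sum_j\varphi_jg_j(t,x,u).$$

Along an admissible pair $(\bar x,\bar u)$ we abbreviate $H_x(t)$, $g_j(t)$, $c_i(t)$, and so on. A *multiplier* consists of $\psi^0\le0$, $\eta\in\mathbb R^l$, functions $\varphi_j\in L^\infty(0,T)$, finite measures $\mu_i\ge0$ on $[0,T]$, and a bounded $X^*$-valued function $\psi$, such that

$$\psi(t)=e^{A^*(T-t)}h'(\bar x(T))^*\eta+\int_t^Te^{A^*(r-t)}H_x(r)\,dr-\sum_i\int_{(t,T]}e^{A^*(r-t)}C^*c_{i,y}(r)\,d\mu_i(r),\tag{2.2}$$

$$H_u(t)=0,\qquad \varphi_j(t)g_j(t)=0,\qquad\varphi_j(t)\le0\ \ (j\notin E)\qquad\text{a.e.},\tag{2.3}$$

$$\operatorname{supp}\mu_i\subset\{t:c_i(t)=0\}.\tag{2.4}$$

In the first integral of (2.2), $e^{A^*t}$ maps $Z^*$ to $X^*$. A pair with a nonzero multiplier is an *extremal*. The following existence statement is standard and is included for completeness.

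**PROPOSITION 2.1.** *Let* (H1)–(H2) *hold and let $(\bar x,\bar u)$ be optimal. Suppose that for some $\delta>0$ and a.e. $t$, the vectors $g_{j,u}(t)$ with $g_j(t)\ge-\delta$ have Gram determinant at least $\delta$. Then $(\bar x,\bar u)$ is an extremal.*

Fix an extremal, a multiplier, and an open interval $I\subset(0,T)$. Put

$$a_i(t)=D^*c_{i,y}(t)\in U,\qquad S(t)=\{j:g_j(t)=0\}.$$

**(H4)** The control $\bar u$ is continuous on $I$, and the following hold.

(i) For each $t\in I$, the vectors $g_{j,u}(t)$, $j\in S(t)$, are linearly independent. Their span contains no convex combination of the vectors $a_i(t)$ with $c_i(t)=0$.

(ii) For some $\delta>0$ and a.e. $t\in I$, we have $H_{uu}(t)[v,v]\le-\delta|v|^2$ whenever $g_{j,u}(t)\cdot v=0$ for all $j\in E$.

The *Cantor part* $m^{\rm c}$ of a measure $m$ is the nonatomic part of its singular part $m^{\rm sing}$.

**THEOREM 2.2** (Maximum principle without measures). *Let* (H1)–(H4) *hold. Assume one of the following:*

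(a) *$\alpha<2-2\theta$;*

(b) *$f$ does not depend on $x$, and $S(t)$ is constant on $I$.*

*Then no $\mu_i$ has a Cantor part in $I$. If moreover $\alpha\le3/2$, then $\mu_i=\lambda_i(t)\,dt$ on $I$ with $\lambda_i\in L^1(I)$. In that case $\psi$ is norm continuous on $I$ and is a mild solution there of*

$$\dot\psi=-A^*\psi-H_x(t)+\sum_i\lambda_i(t)\,C^*c_{i,y}(t).\tag{2.5}$$

**Remark 2.3.** Suppose that $\alpha>1$, $\psi^0=-1$, $f^0_{uu}>0$ and $E=\emptyset$. Suppose also that the $g_j(t,\bar x(t),\cdot)$ are convex and have a common point of negativity for each $t$. Then (H4) reduces to its part (i). Indeed, $B^*\psi$ is continuous on $(0,T)$ by (4.5) below. By (2.3), $\bar u(t)$ solves a strictly concave program that depends continuously on $t$. So $\bar u$ has a continuous version, and (ii) holds.

To state the converse, take $f=0$, $x_0=0$ and $f^0=\frac12|u|^2$. Drop (1.3) and (1.4), and impose the single constraint

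$$\beta(t)-\langle y^*,Cx(t)\rangle\le0.\tag{2.6}$$

We call a measure $\mu$ *forced* if, for some $y^*\in Y^*$ and $\beta\in C^\infty[0,T]$, this problem has a unique optimal pair, and that pair has, up to a positive factor, exactly one nonzero multiplier, with $\psi^0=-1$ and measure $\mu$.

**THEOREM 2.4** (Sharpness). *Let* (H1) *hold.*

(i) *If* (H3) *holds with $\alpha>3/2$, then the Dirac mass at any $t_0\in(0,T)$ is forced, in a problem satisfying* (H4).

(ii) *If $k$ is flat and not identically zero, then every finite positive measure with compact support in $(0,T)$ is forced.*

(iii) *If* (H3) *holds with $1<\alpha\le3/2$ and $k_1$ flat, and $[t_0-\ell,t_0+\ell]\subset(0,T)$, then the density $(\ell^2-(t-t_0)^2)^{1-\alpha}$ on this interval is forced.*

By (iii), the functions $\lambda_i$ in (2.5) need not be bounded when $\alpha>1$. So they cannot be replaced by a constant times a generalized gradient of a Lipschitz function, which is the form used in [19].

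## 3. Fractional derivatives on a zero set

Let $|\partial|^s$ and $\partial_\pm^\alpha$ be the Fourier multipliers on $\mathbb R$ with symbols $|\omega|^s$ and $(\pm i\omega)^\alpha$. Outside the support of $v$, the function $|\partial|^sv(t)$ is a constant multiple of $\int v(y)|t-y|^{-1-s}dy$. The constant is negative for $0<s<2$. We write $\|m\|$ for the total variation of a measure.

**PROPOSITION 3.1.** *Let $s\ge2$. Let $w\ge0$ be continuous with compact support, and suppose that $m=|\partial|^sw$ is a finite signed measure. Then $m^{\rm c}\le0$ on $\{w=0\}$. If $s\le3$, then also $m(\{t\})\le0$ at every zero $t$ of $w$.*

*Proof.* Since $|\hat w(\omega)|\le\|m\||\omega|^{-s}$, we have $w\in C^j$ for all integers $j<s-1$.

*Atoms.* Let $s\le3$ and $w(0)=0$. Put $q(\tau)=\tau^{-2}(w(\tau)+w(-\tau))\ge0$. Fourier inversion gives

$$q(\tau)-q(2\tau)=\tau^{s-3}\int\Xi(y/\tau)\,dm(y),\qquad\hat\Xi(\omega)=-4|\omega|^{-s}\sin^4(\omega/2).$$

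As $\hat\Xi$ is integrable and nonpositive, $\Xi$ is continuous, vanishes at infinity, and has $\Xi(0)<0$. The integral therefore tends to $\Xi(0)m(\{0\})$ as $\tau\downarrow0$. If $m(\{0\})>0$, then $q(2^{-j})\to-\infty$, which is impossible.

*Step 1: reduction.* Suppose that the assertion on $m^{\rm c}$ fails. Then there is a compact Lebesgue null set $F\subset\{w=0\}$ such that $\rho=m|_F$ is positive, nonzero and nonatomic. We may assume that $F=\operatorname{supp}\rho$, so $F$ has no isolated points. Taking difference quotients along $F$ shows that $w^{(j)}=0$ on $F$ for $j<s-1$.

If $s$ is an even integer, then $w^{(s-1)}$ has bounded variation. It is continuous at the points of $F$, so it also vanishes there. The Cantor part of the derivative of a function of bounded variation does not charge a level set [2, Proposition 3.92]. This is a contradiction.

Otherwise, choose $n\ge0$ with $2<s-2n<4$. Put $W=(-1)^nw^{(2n)}$ and rename $s-2n$ as $s$. Call the components of $\mathbb R\setminus F$ *gaps*. Then $W\in C^1$, $|\partial|^sW=m$, and

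$$W=W'=0\ \text{ on }F,\qquad\int_GW\ge0\ \text{ for every bounded gap }G.\tag{3.1}$$

For $n=0$ the inequality follows from $w\ge0$. For $n\ge1$ the integral is zero.

Set

$$\kappa=4-s\in(0,2),\qquad P(y)=(1+y^2)^{-(1+\kappa)/2},\qquad P_{a,r}(y)=P((y-a)/r).$$

Let $M\in C^{1,1}(\mathbb R)$ vanish outside $[0,1]$, with $M''$ of bounded variation. Then $\Theta_M=-|\partial|^\kappa M$ is continuous and $|\Theta_M|\lesssim\|M''\|_\infty P$. For a gap $G=(t_G,t_G+\ell)$, mollifying $M$ gives

$$\langle M'''',W(t_G+\ell\,\cdot)\rangle=-\ell^{s-1}\int\Theta_M\Big(\frac{y-t_G}{\ell}\Big)\,dm(y).\tag{3.2}$$

The terms of $M''''$ carried by $0$ and $1$ have order at most one, so by (3.1) they contribute nothing.

*Step 2: gaps are short near almost every point.* By the differentiation theorem for measures, $\rho$-a.e. $a$ satisfies

$$|m-\rho|([a-r,a+r])+r=o\big(\rho([a-r,a+r])\big),\qquad r\downarrow0.$$

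Write $P_{a,r}$ as a superposition of indicators of intervals centred at $a$. Intervals longer than a fixed length contribute $O(r^{1+\kappa})=o(r)$. Hence

$$\int P_{a,r}\,d|m-\rho|=o\Big(\int P_{a,r}\,d\rho\Big).\tag{3.3}$$

Let $\ell(t)$ be the length of the gap containing $t$, with $\ell=0$ on $F$. We claim that

$$\ell(t)=o(|t-a|),\qquad t\to a,\tag{3.4}$$

whenever $a\in F$ satisfies (3.3) and is not an end point of a gap.

If not, there are gaps $G$ of lengths $\ell\to0$ with $|t_G-a|\le L\ell$ for a fixed $L$. Take $M(y)=y^2(1-y)^2$ on $[0,1]$. The left side of (3.2) equals $24\ell^{-1}\int_GW\ge0$. On the other hand, $M\ge0$ gives $\Theta_M\gtrsim P$ outside $(0,1)$, and $\rho(G)=0$. So, with positive constants depending on $L$ and $s$,

$$0\ge\int\Theta_M\Big(\frac{y-t_G}{\ell}\Big)dm\ge L_1\int P_{a,\ell}\,d\rho-L_2\int P_{a,\ell}\,d|m-\rho|.$$

This contradicts (3.3) and proves (3.4).

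*Step 3: a weighted bound for $W$.* In this step the constants in $\lesssim$ depend only on $s$. Fix $\delta\in(0,1)$, to be chosen below. Let $F_0$ be the set of $a\in F$ such that

$$\ell(t)\le\delta|t-a|\quad(|t-a|<r_0),\qquad\int P_{a,r}\,d|m|\le2\int P_{a,r}\,dm\quad(0<r<r_0).\tag{3.5}$$

This set is compact. By Step 2, $\rho(F_0)>0$ if $r_0$ is small. We prove that

$$\int|W(t)|\operatorname{dist}(t,F_0)^{-s}\,dt<\infty.\tag{3.6}$$

Take for $M$ the Green function of $d^4/dy^4$ on $[0,1]$ with clamped ends. Its second derivative is bounded uniformly in the pole. By (3.2), for $t$ in a bounded gap,

$$|W(t)|\lesssim\int\frac{\ell(t)^4}{(\ell(t)+|y-t|)^{1+\kappa}}\,d|m|(y).\tag{3.7}$$

The integrand increases with $\ell(t)$.

For $\varepsilon>0$ put $d(t)=\operatorname{dist}(t,F_0)+\varepsilon$. Let $d=d(t)<r_0$, and let $a\in F_0$ be nearest to $t$. By (3.5) we may replace $\ell(t)$ in (3.7) by $\delta d$. Splitting the integral at $|y-t|=d/2$, and using (3.5) again, we get

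$$\frac{|W(t)|}{d^s}\lesssim\frac{|m|([t-d/2,t+d/2])}{d}+\frac{\delta^4}{d}\int P_{a,d}\,dm.\tag{3.8}$$

This also holds for $t\in F$, where $W=0$.

We have $\big||\partial|^sP(y)\big|\lesssim(1+|y|)^{-1-s}$. To see this for large $y$, split $P$ by a cutoff at distance $|y|/2$ from $y$. For the near part use $|P^{(j)}(y)|=O(|y|^{-1-\kappa-j})$, and for the far part use $P\in L^1$. Consequently

$$\frac1d\int P_{a,d}\,dm=\frac1d\int W\,|\partial|^sP_{a,d}\,dy\lesssim\int\frac{|W(y)|\,dy}{(d+|y-a|)^{1+s}}\lesssim\int\frac{|W(y)|\,dy}{(d(y)+|y-t|)^{1+s}}.$$

The last step uses that $d(\cdot)$ is $1$-Lipschitz. For the same reason, the first term on the right of (3.8) has integral at most $3\|m\|$ in $t$.

Put $\Sigma_\varepsilon=\int|W(t)|d(t)^{-s}dt$, which is finite. Integrating (3.8), and estimating the region $d\ge r_0$ trivially, gives

$$\Sigma_\varepsilon\lesssim\|m\|+r_0^{-s}\|W\|_{L^1}+\delta^4\Sigma_\varepsilon.$$

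Choose $\delta$ so small that the last term can be absorbed. Letting $\varepsilon\downarrow0$ proves (3.6).

*Step 4: conclusion.* Let $\phi_r$ be the indicator of the $2r$-neighbourhood of $F_0$, mollified at scale $r$. Then $\phi_r\to1_{F_0}$ pointwise and boundedly, and $\big||\partial|^s\phi_r\big|\lesssim r^{-s}$. If $\operatorname{dist}(t,F_0)\ge6r$, then

$$\big||\partial|^s\phi_r(t)\big|\lesssim\int_{\operatorname{dist}(y,F_0)\le3r}|t-y|^{-1-s}\,dy.$$

So $\big||\partial|^s\phi_r\big|\lesssim\operatorname{dist}(\cdot,F_0)^{-s}$ everywhere. Since $F_0$ is Lebesgue null, $|\partial|^s\phi_r\to0$ off $F_0$. By (3.6) and dominated convergence,

$$\rho(F_0)=\lim_{r\downarrow0}\int\phi_r\,dm=\lim_{r\downarrow0}\int W\,|\partial|^s\phi_r\,dt=0.$$

This is a contradiction. ∎

The next result depends on the one-sided character of $\partial_+^\alpha$. By reflection it also holds for $\partial_-^\alpha$.

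**PROPOSITION 3.2.** *Let $1\le\alpha<2$. Let $v$ be real, continuous and compactly supported, and suppose that $m=\partial_+^\alpha v$ is a finite measure. Then*

$$\sum_G\|\partial_+^\alpha(v1_G)\|\le24\|m\|,\tag{3.9}$$

*where $G$ runs over the components of $\{v\ne0\}$. Moreover, $m^{\rm c}$ does not charge $\{v=0\}$.*

*Proof.* For $\alpha=1$, (3.9) is immediate. Let $1<\alpha<2$. If a bounded function $V$ vanishes near $t$, then

$$\partial_+^\alpha V(t)=\frac1{\Gamma(-\alpha)}\int_{-\infty}^tV(y)(t-y)^{-1-\alpha}dy,\qquad\Gamma(-\alpha)>0.\tag{3.10}$$

If $V$ has compact support and $V''$ is a finite measure, then $\partial_+^\alpha V$ is integrable and has integral zero.

Suppose first that $v$ is smooth. Let $\varepsilon>0$ be a regular value of $v$, and put $V=(v-\varepsilon)^+$. Applying (3.10) to $V$ and to $(\varepsilon-v)^+$ gives Kato's inequality $\partial_+^\alpha V\ge1_{\{v>\varepsilon\}}\partial_+^\alpha v$ a.e. Hence $\|\partial_+^\alpha V\|\le2\|m\|$.

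Let $G=(a,b)$ be a component of $\{V>0\}$. On $G$ we have

$$\partial_+^\alpha(V1_G)=\partial_+^\alpha V-\Psi,\qquad\Psi=\partial_+^\alpha(V1_{(-\infty,a)}).$$

By (3.10), $\Psi$ is nonnegative and nonincreasing on $G$. Fractional integration from $a$ to $b$, together with $V(b)=0$, gives

$$\int_G(b-t)^{\alpha-1}\Psi\,dt=\int_G(b-t)^{\alpha-1}\partial_+^\alpha V\,dt.$$

Both factors on the left are nonincreasing. By Chebyshev's integral inequality, the left side is at least $\alpha^{-1}(b-a)^{\alpha-1}\int_G\Psi$. Thus $\int_G\Psi\le\alpha\int_G|\partial_+^\alpha V|$.

Outside $G$ the function $\partial_+^\alpha(V1_G)$ is nonnegative, and its total integral is zero. Therefore

$$\sum_G\|\partial_+^\alpha(V1_G)\|\le2(1+\alpha)\sum_G\int_G|\partial_+^\alpha V|\le12\|m\|.\tag{3.11}$$

For general $v$, take mollifications $v_n$ and regular values $\varepsilon_n\to0$ of $v_n$ with $\varepsilon_n>\|v_n-v\|_\infty$. Each component of $\{v_n>\varepsilon_n\}$ lies in a component $G$ of $\{v>0\}$, and $(v_n-\varepsilon_n)^+1_G\to v1_G$ uniformly. By (3.11) and lower semicontinuity, the components of $\{v>0\}$ contribute at most $12\|m\|$ to (3.9). The same argument applies to $-v$.

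Finally, (3.9) shows that $m=\sum_G\partial_+^\alpha(v1_G)$ in total variation. Each term is smooth outside $\overline G$, so its Cantor part is carried by $G$. ∎

## 4. Proof of the main result

The assertions of Theorem 2.2 are local. We work near a fixed $t_0\in I$ and shrink the neighbourhood finitely many times without further mention.

Let $\Delta_\tau$ denote the forward difference with step $\tau$. For $r>0$, let $N^r$ be the local Besov space $B^r_{1,\infty}$ of Banach-valued functions. It is defined by $\|\Delta_\tau^nv\|_{L^1}=O(\tau^r)$ on compact intervals, for one (equivalently, every) integer $n>r$. Put $N^{r+}=\bigcup_{r'>r}N^{r'}$.

We use the standard embeddings $N^{1+}\subset W^{1,1}_{\rm loc}$ and $N^r\subset C^\gamma$ for $0<\gamma<\min(1,r-1)$; see [1]. Hölder's inequality on Littlewood–Paley blocks shows that if $v\in N^r\cap C^\gamma$, $0<\gamma<1$ and $n>r/(1-\gamma)$, then

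$$\|\Delta_\tau^jv\|_{L^{n/j}}=O\big(\tau^{rj/n+\gamma(1-j/n)}\big),\qquad1\le j\le n.\tag{4.1}$$

Let $K$ be a kernel of class $s$, cut off smoothly for large $t$, or its reflection $\check K(t)=K(-t)$. Splitting the integral at $|t|=2n\tau$ gives

$$\int|\Delta_\tau^nK(t)|\,|t|^\gamma dt=O(\tau^{s+\gamma}),\qquad\gamma\ge0,\ n>s+\gamma.\tag{4.2}$$

Since $K$ is also smooth away from $0$, convolution with $K$ has three properties:

- It maps finite measures into $N^s$.
- It maps bounded functions into $C^\gamma$ for $\gamma<\min(s,1)$.
- It maps integrable functions that belong to $N^r$ near $t_0$ into $N^{r+s}$ near $t_0$.

Let $b_+$ be $t_+^{\alpha-1}/\Gamma(\alpha)$ multiplied by a smooth compactly supported cutoff equal to $1$ near $0$. Put $b_-=\check b_+$ and $b=b_+*b_-$. From now on, $(K,s,\Lambda)$ stands for either

$$(b_-,\ \alpha,\ \partial_-^\alpha)\qquad\text{or}\qquad(b,\ 2\alpha,\ |\partial|^{2\alpha}).$$

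In both cases $K$ is smooth away from $0$ and satisfies (4.2) for large $n$ and $\gamma\le1$. Also, $\Lambda K$ is the Dirac mass plus a smooth function all of whose derivatives are integrable.

For continuous $v$, write $v\equiv K*m$ if $m$ is a finite measure and $v-K*m\in N^{s+}$ near $t_0$. Only the restriction of $m$ to a neighbourhood of $t_0$ matters. All our vector measures have Bochner densities with respect to positive measures.

**LEMMA 4.1.** *Let $\Phi$ be a $C^\infty$ map between Banach spaces, defined near $v(t_0)$.*

(i) *If $v\in N^r$ is Hölder continuous, then $\Phi(v)\in N^r$.*

(ii) *If $v\equiv K*m$, then $\Phi(v)\equiv K*\tilde m$ with $\tilde m^{\rm sing}=\Phi'(v)m^{\rm sing}$.*

(iii) *Let $v$ be real. If $v\equiv K*m$ and $\chi$ is smooth and supported near $t_0$, then $\Lambda(\chi v)-\chi m\in L^1(\mathbb R)$. Conversely, if $v$ has compact support and $\Lambda v$ is a finite measure, then $v\equiv K*\Lambda v$.*

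*Proof.* Let $v\in N^r\cap C^\gamma$ and let $n$ be large. For fixed $t$ put $Q(\zeta)=\sum_{j=0}^n\binom\zeta j\Delta_\tau^jv(t)$. Then $Q(j)=v(t+j\tau)$ for $0\le j\le n$, so

$$\Delta_\tau^n\Phi(v)(t)=\int_{[0,1]^n}(\Phi\circ Q)^{(n)}(\zeta_1+\dots+\zeta_n)\,d\zeta.$$

On $[0,n]$ we have

$$Q-v(t)=O(\tau^\gamma),\qquad Q^{(n)}=\Delta_\tau^nv(t),\qquad|Q^{(j)}|\lesssim\sum_{i=j}^n|\Delta_\tau^iv(t)|.$$

By Faà di Bruno's formula, the integrand is $\Phi'(Q)Q^{(n)}$ plus terms bounded by products of at least two factors $|Q^{(j)}|$ whose orders add up to $n$. Hölder's inequality and (4.1) yield

$$\|\Delta_\tau^n\Phi(v)-\Phi'(v)\Delta_\tau^nv\|_{L^1}=O(\tau^{r+\gamma}).\tag{4.3}$$

This proves (i).

For (ii), suppose first that $s>1$. Then $v\in N^s\cap C^\gamma$ for some $\gamma>0$. Since $\Phi'(v)\in C^\gamma$, (4.2) gives

$$\big\|\Phi'(v)\,\Delta_\tau^n(K*m)-\Delta_\tau^nK*(\Phi'(v)m)\big\|_{L^1}=O(\tau^{s+\gamma}).$$

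Together with (4.3), this proves (ii) with $\tilde m=\Phi'(v)m$. If $s=1$, the hypothesis says that $v$ is continuous with $v'=-m$ modulo $L^1$. Then (ii) and (iii) are the chain and product rules for continuous functions of bounded variation.

For (iii) with $s>1$, apply the preceding argument to $\Phi(t,v)=\chi(t)v$. It shows that $\chi v-K*(\chi m)$ is a compactly supported element of $N^{s+}$, and $\Lambda$ maps such functions into $L^1$. The converse holds because $\Lambda K$ is the Dirac mass modulo a smooth function. ∎

**LEMMA 4.2.** *Let $1\le\alpha<2$. Let $v,v_1,\dots,v_n$ be continuous $U$-valued functions with $v_j\equiv b_-*m_j$ and $v(t)\in\{v_1(t),\dots,v_n(t)\}$ for all $t$. Then $v\equiv b_-*m$, and near $t_0$:*

(i) *$m^{\rm c}=m_j^{\rm c}$ on $\{v=v_j\}$;*

(ii) *for each $t$ there is a $j$ with $m(\{t\})=m_j(\{t\})$.*

*Proof.* Take one component and multiply all the functions by a cutoff. By Lemma 4.1(iii), the $v_j$ then belong to the space $\mathcal V$ of compactly supported continuous functions whose $\partial_-^\alpha$ is a finite measure.

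By (3.9), an element of $\mathcal V$ stays in $\mathcal V$ when it is replaced by zero on any family of components of its nonzero set. In particular, $\mathcal V$ is a lattice. So it contains the pointwise increasing rearrangement $v_{(1)}\le\dots\le v_{(n)}$. Now

$$v=v_{(1)}+\sum_{j<n}\big[\min(\max(v,v_{(j)}),v_{(j+1)})-v_{(j)}\big].$$

The $j$th bracket is continuous, and at each point it equals $0$ or $v_{(j+1)}-v_{(j)}$. On each component of $\{v_{(j+1)}>v_{(j)}\}$ it therefore makes one choice throughout. Hence $v\in\mathcal V$, and so $v\equiv b_-*m$. Proposition 3.2, applied to $v-v_j$, gives (i).

For $\alpha=1$ there are no atoms. For $\alpha>1$, dominated convergence and the embedding of $N^{\alpha+}$ into a Hölder space of exponent greater than $\alpha-1$ give

$$v(t-\tau)-v(t)=m(\{t\})\frac{\tau^{\alpha-1}}{\Gamma(\alpha)}+o(\tau^{\alpha-1}),\qquad\tau\downarrow0.$$

The same expansion holds for each $v_j$. Some $v_j$ agrees with $v$ along a sequence increasing to $t$, and hence also at $t$. This proves (ii). ∎

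*Proof of Theorem 2.2.* Put $p=B^*\psi$ and $\nu=\sum_ic_{i,y}\mu_i$. Functions on $(0,T)$ are extended by zero in convolutions. On $(0,T)$, modulo smooth functions,

$$\bar x=e^{A\cdot}*\big(f(\cdot,\bar x)+B\bar u\big),\tag{4.4}$$

$$p=-\check k^**\nu+\check K_1*H_x,\qquad K_1(t)=B^*e^{A^*t}\in\mathcal L(Z^*,U).\tag{4.5}$$

The kernels $e^{At}\in\mathcal L(X,Z)$ and $K_1$ are of class $1-\theta$. Hence $\bar x$ and $\check K_1*H_x$ belong to $C^\gamma$ for every $\gamma<1-\theta$. The function $\check k^**\nu$ has bounded variation, and it is Hölder continuous if $\alpha>1$. By (H3),

$$\check k^**\nu-b_-*\sum_ia_i\mu_i\in N^{\alpha+}.\tag{4.6}$$

*Step 1: the control as a continuous selection.* Near $t_0$ we have $\varphi_j=0$ for $j\notin S(t_0)$, and

$$p+\psi^0f^0_u+\sum_{j\in S(t_0)}\varphi_jg_{j,u}=0\qquad\text{a.e.}\tag{4.7}$$

If $\alpha=1$, the jump of $p$ at $t_0$ is $\sum_ia_i(t_0)\mu_i(\{t_0\})$. By (4.7) and the continuity of $\bar u$, this jump lies in the span of the $g_{j,u}(t_0)$, $j\in S(t_0)$. By (H4)(i), all $\mu_i(\{t_0\})$ vanish.

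Since $t_0$ is arbitrary, $p$ is continuous on $I$ for every $\alpha\ge1$. By (4.7) and (H4)(i), $\varphi=(\varphi_j)$ has a continuous version. Thus (2.3) and (H4)(ii) hold at every point of $I$.

Let $\mathcal S$ be the family of sets that occur as $S(t)$ in every neighbourhood of $t_0$. Each $S\in\mathcal S$ satisfies $E\subset S\subset S(t_0)$. For $S\in\mathcal S$ consider the system

$$H_u=0,\qquad g_j=0\ \ (j\in S),\qquad\varphi_j=0\ \ (j\notin S)$$

in the unknown $z=(u,\varphi)$, with parameters $(t,x,p)$. By continuity it is satisfied at $t_0$. By (H4) its Jacobian is invertible there, so it has a smooth local solution $\Phi^S$. Put

$$z^S(t)=(u^S(t),\varphi^S(t))=\Phi^S(t,\bar x(t),p(t)).$$

By local uniqueness,

$$z(t):=(\bar u(t),\varphi(t))=z^{S(t)}(t)\qquad\text{near }t_0.\tag{4.8}$$

Let $R^S(t)$ be the derivative in $p$ of the first component of $\Phi^S$, evaluated along the extremal. For $\xi\in U$, the vector $v=R^S(t_0)\xi$ satisfies

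$$g_{j,u}\cdot v=0\ \ (j\in S),\qquad H_{uu}v+\xi\in\operatorname{span}\{g_{j,u}:j\in S\}.$$

Hence $\xi\cdot v=-H_{uu}[v,v]$, which is positive unless $\xi$ lies in that span. By (H4)(i) and compactness, for $t$ near $t_0$,

$$\xi\cdot R^S(t)\xi>0\qquad\text{for all }S\in\mathcal S,\ \ \xi\in\operatorname{conv}\{a_i(t):c_i(t_0)=0\}.\tag{4.9}$$

*Step 2: the leading part of $p$.* We claim that

$$\bar x\in N^{\alpha+},\qquad p\equiv-b_-*\sum_ia_i\mu_i.\tag{4.10}$$

In case (a), choose $\gamma<1-\theta$ with $\gamma+1-\theta>\alpha$. The oscillations of $\bar x$ and $p$ on $[t,t']$ are bounded by $\omega(t')-\omega(t)+L(t'-t)^\gamma$, for some nondecreasing $\omega$ and some constant $L$. A bound of the same kind holds for each $z^S$. It also holds for $z$, because the connected set $z([t,t'])$ is covered by the finitely many sets $z^S([t,t'])$. Hence $z\in N^\gamma$.

By (2.2), $\psi$ is bounded and belongs to $N^{1-\theta}$. Also $f_x(\cdot,\bar x)\in C^\gamma$. Thus $H_x$ and $f(\cdot,\bar x)+B\bar u$ belong to $N^\gamma$. Now (4.4)–(4.6) give (4.10).

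In case (b) we may assume that $\alpha>1$, since otherwise (a) holds. Then $\bar x$ and $p$ are Hölder continuous. Both $z$ and $H_x$ are smooth functions of $(t,\bar x,p)$, because $\mathcal S$ has one element and $f_x=0$.

Suppose that $(\bar x,p)\in N^r$. By Lemma 4.1(i) and (4.4)–(4.6), both $\bar x$ and $\check K_1*H_x$ belong to $N^{r+1-\theta}$, and $p\in N^{\min(\alpha,r+1-\theta)}$. After finitely many repetitions we reach $r=\alpha$. One more repetition gives (4.10).

*Step 3: the leading part of the constraints.* By (4.10) and Lemma 4.1(ii),

$$u^S\equiv b_-*m^S,\qquad(m^S)^{\rm sing}=-R^S\sum_ia_i\mu_i^{\rm sing}.$$

In case (a), apply Lemma 4.2 to (4.8). In case (b), $\bar u=u^S$ for the single $S\in\mathcal S$. In both cases $\bar u\equiv b_-*m$, where

$$m^{\rm c}=-R^{S(t)}(t)\sum_ia_i(t)\mu_i^{\rm c},\tag{4.11}$$

and for each $t$ near $t_0$ there is an $S\in\mathcal S$ with

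$$m(\{t\})=-R^S(t)\sum_ia_i(t)\mu_i(\{t\}).\tag{4.12}$$

In particular, $\bar u\in N^\alpha$.

Modulo a smooth function,

$$C\bar x=k*\bar u+Ce^{A\cdot}*f(\cdot,\bar x).$$

In case (b) the last term is smooth. In case (a), Lemma 4.1(i) and (4.4) give successively

$$f(\cdot,\bar x)\in N^\alpha,\qquad\bar x\in N^{\alpha+1-\theta},\qquad f(\cdot,\bar x)\in N^{\alpha+1-\theta}.$$

So the last term lies in $N^{\alpha+2-\theta}\subset N^{2\alpha+}$. By (H3), also $k*\bar u-b_+*D\bar u\in N^{2\alpha+}$. Hence

$$C\bar x\equiv b*(Dm).$$

Let $\chi\ge0$ be a cutoff equal to $1$ near $t_0$, and put $w_i=-\chi\,c_i(\cdot,C\bar x)\ge0$. By Lemma 4.1(ii) and (iii), $|\partial|^{2\alpha}w_i$ is a finite measure with singular part $-\chi\,a_i\cdot m^{\rm sing}$. Proposition 3.1, with $s=2\alpha$, gives near $t_0$

$$a_i\cdot m^{\rm c}\ge0\quad\text{on }\{t:c_i(t)=0\}.\tag{4.13}$$

If $\alpha\le3/2$, it also gives

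$$a_i(t)\cdot m(\{t\})\ge0\quad\text{whenever }c_i(t)=0.\tag{4.14}$$

*Step 4: conclusion.* Put $\sigma=\sum_i\mu_i^{\rm c}$ and write $\mu_i^{\rm c}=\vartheta_i\sigma$, with $\vartheta_i\ge0$ and $\sum_i\vartheta_i=1$. Let $\xi=\sum_i\vartheta_ia_i$. By (2.4), for $\sigma$-a.e. $t$ near $t_0$, the inequality $\vartheta_i(t)>0$ implies $c_i(t)=0$, and hence $c_i(t_0)=0$.

Multiply (4.13) by $\vartheta_i$, sum over $i$, and use (4.11). This gives

$$\xi(t)\cdot R^{S(t)}(t)\xi(t)\le0\qquad\sigma\text{-a.e.}$$

By (4.9), $\sigma$ vanishes near $t_0$. If $\alpha\le3/2$, the same argument with (4.12) and (4.14) shows that no $\mu_i$ has an atom near $t_0$.

In that case the $\mu_i$ are finite and absolutely continuous on $I$, and (2.2) becomes (2.5). The continuity of $\psi$ follows by dominated convergence, since $e^{At}$ is norm continuous for $t>0$. ∎

## 5. Proofs of the remaining results and an example

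*Proof of Proposition 2.1.* By the implicit function theorem, the state is a $C^1$ function of $u$ near $\bar u$. By Gronwall's inequality for weakly singular kernels, its derivative $v\mapsto x_v$ satisfies

$$|x_v(t)|_Z\lesssim\int_0^t(t-r)^{-\theta}|v(r)|\,dr,\qquad\sup_t|x_v(t)|_X\lesssim\|v\|_{L^1}.$$

Given $\zeta=(\zeta_j)\in L^\infty$, a bounded measurable right inverse of the $\delta$-active rows of $g_u$ turns the equations

$$g_{j,u}\cdot v+g_{j,x}x_v=\zeta_j\quad\text{on }\{t:g_j(t)\ge-\delta\}\tag{5.1}$$

into a Volterra equation. It has a solution $v\in L^\infty$ with $\|v\|_{L^1}\lesssim\|\zeta\|_{L^1}$. In particular, the linearized mixed equalities are surjective. Together with the finite-dimensional map $h$, they have closed range.

We use the Fritz John rule in Banach spaces [20]. For $C^1$ data, it gives a nonzero multiplier whenever the linearized equalities have closed range and the inequalities are defined by closed convex cones with interior. We obtain $\psi^0$, $\eta$, $\mu_i$ and $\varphi_j\in(L^\infty)^*$, with the usual signs and complementarity, such that for all $v\in L^\infty$

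$$\psi^0J'(\bar u)v+\eta\cdot h'x_v(T)+\sum_j\langle\varphi_j,g_{j,u}\cdot v+g_{j,x}x_v\rangle=\sum_i\int\langle c_{i,y},Cx_v\rangle\,d\mu_i.$$

By complementarity, $\varphi_j$ is carried by $\{g_j\ge-\delta\}$. Inserting the solution of (5.1) gives $|\langle\varphi,\zeta\rangle|\lesssim\|\zeta\|_{L^1}$, so $\varphi\in L^\infty$. Define $\psi$ by the linear Volterra equation (2.2). Fubini's theorem turns the last identity into $H_u=0$. ∎

*Proof of Theorem 2.4.* Choose $y^*$ with $|D^*y^*|=1$ in (i) and (iii), and with $k^*y^*\not\equiv0$ in (ii). Put $\kappa(t)=k(t)^*y^*$. For the measure $\mu$ in question, set

$$\bar u(t)=\int\kappa(r-t)\,d\mu(r),\qquad y(t)=\int_0^t\kappa(t-r)\cdot\bar u(r)\,dr.$$

It suffices to find a smooth $\beta\le y$ with equality exactly on $\operatorname{supp}\mu$. Indeed, $\mu$ is then a multiplier with $\psi^0=-1$, and strict convexity shows that $\bar u$ is the unique optimal control.

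If $(\psi^0,\tilde\mu)$ is any multiplier, then $\check\kappa*(\tilde\mu+\psi^0\mu)=0$ on $(0,T)$. The measure $\tilde\mu+\psi^0\mu$ has compact support in $(0,T)$. The function $\kappa$ is analytic and nonzero on $(0,\infty)$, so $0$ belongs to its support. Titchmarsh's convolution theorem gives $\tilde\mu=-\psi^0\mu$.

(i) Since $\alpha>3/2$, we have $\kappa\in H^1_{\rm loc}(\mathbb R)$ and $\bar u\in H^1(0,T)$. Thus

$$y''(t)=\kappa'(t)\cdot\bar u(0)+\int_0^t\kappa'(r)\cdot\bar u'(t-r)\,dr$$

is continuous on $(0,T]$. Take $\beta(t)=y(t_0)+y'(t_0)(t-t_0)-L(t-t_0)^2$ with $L$ large. Condition (H4) holds because $D^*y^*\ne0$.

(ii) Here $\kappa\in C^\infty(\mathbb R)$, so $y\in C^\infty[0,T]$. Subtract from $y$ a smooth nonnegative function whose zero set is $\operatorname{supp}\mu$.

(iii) Since $k_1$ is flat, $y=b*\mu$ modulo a smooth function on $(0,T]$. Modulo a smooth function, $-b''$ is a kernel $\mathcal K$ that is a positive multiple of $|t|^{2\alpha-3}$, or of $-\log|t|$ if $\alpha=3/2$.

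The given $\mu$ is a multiple of the equilibrium measure of its interval for $\mathcal K$ [15]. So $\mathcal K*\mu$ equals a constant $L$ on the interval and is smaller outside. Let $w$ vanish on the interval and satisfy $w''=L-\mathcal K*\mu$. Then $w>0$ outside the interval, and $y-w$ is smooth on $(0,T]$. Take $\beta=y-w$ near the interval, and extend it smoothly so that it stays strictly below $y$ elsewhere. ∎

**Example 5.1.** Let $\Omega\subset\mathbb R^d$ be a cube, and let $\Omega_0,\Omega_1$ be open boxes with sides parallel to those of $\Omega$ and closures in $\Omega$. Consider

$$x_t=\Delta x+F(t,\xi,x)+u(t)1_{\Omega_0},\qquad\int_{\Omega_1}x(t,\xi)\,d\xi\le\beta(t),$$

with Neumann boundary conditions, smooth $F$ and $\beta$, and a continuous initial state. Take $X=L^q(\Omega)$ and $Z=C(\overline\Omega)$ with $2d<q<\infty$. Then (H1) holds with $\theta=d/(2q)<1/4$, and $f$ is smooth as required in (H2).

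The response $k$ is a product of $d$ one-dimensional responses. By the method of images, each factor is, modulo a flat function:

- a positive constant plus a multiple of $\sqrt t$, if the two intervals overlap;
- $\sqrt{t/\pi}$, if they only touch;
- zero, if their closures are disjoint.

Thus, if $\overline\Omega_0\cap\overline\Omega_1$ is nonempty and has codimension $j$, then (H3) holds with

$$\alpha=1+j/2.$$

For $j\le1$, Theorem 2.2(a) shows that the multiplier is a function on every interval where (H4) holds. For $j\ge2$ and $F=0$, Theorem 2.4(i) forces an atom. If the closures are disjoint, Theorem 2.4(ii) applies. For two adjacent intervals in dimension one, the order is exactly $3/2$, and Theorem 2.4(iii) forces the arcsine density.

Finally, take $d=1$, $\Omega=(-2,2)$, $\Omega_0=(-1,0)$ and $Cx=\int_0^1\xi^rx(\xi)\,d\xi$, with $r>-1$ and $q$ large. By scaling, $k(t)$ is a positive multiple of $t^{(1+r)/2}$ plus a flat function. Hence $\alpha=(3+r)/2$, and every order $\alpha>1$ occurs for the heat equation.
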